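# HOW MANY POINTS, AND WHERE: A SAMPLING THEOREM FOR SMOOTHER-BASED TESTS OF STRUCTURAL DIMENSION

Claude

*Autonomous unpublished manuscript*

*Abstract:* The chi-square test of Bura (2003) assesses the structural dimension of a regression through a linear smoother evaluated at $q$ points. We ask how densely these points must lie if no detectable dimension is to be lost. The predictors are standard normal and $Y=F+\sigma\varepsilon$, where $\varepsilon$ is an independent standard normal error. The variable $F$ depends on the predictors arbitrarily, and its log-density has Lipschitz tails asymptotic to $-c_0|y|^\beta$, $0<\beta\le1$. There is then a critical rate of $\{\log_+(ng(y))\}^{1/2}/(\pi\sigma)$ points per unit length, where $g$ is the density of $Y$. Kernel smoothers slightly above this rate detect eigenvalues of $\mathrm{Cov}(\mathrm E(\mathbf X|Y))$ down to $1/n$ times a power of $\log n$. Every non-random linear smoother that falls short by a constant factor loses a dimension whose eigenvalue exceeds $1/n$ by a power of $n$. Equal-count slices, and bounded windows around randomly drawn observations, miss some eigenvalues of size $n^{-2/3-\epsilon}$ whatever the value of $q$.

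*Key words and phrases:* Allocation of points, chi-square test, dimension reduction, inverse regression, sampling density.

## 1. Introduction

A regression with many predictors is often simplified by replacing $\mathbf X\in\mathbb R^p$ with a few linear combinations that carry all its information about $Y$. The smallest possible number is the *structural dimension* (Cook (1998)). Under the linearity condition, it is at least the number of non-zero eigenvalues $\lambda_1\ge\dots\ge\lambda_p$ of $\mathbf M=\mathrm{Cov}(\mathrm E(\mathbf X|Y))$.

Li (1991) estimated $\mathbf M$ by slicing. Bura (2003) replaced the slices by a general linear smoother evaluated at $q$ points. That paper drew the points at random from the sample, suggested that regions with more data might deserve more points, and left their number and allocation open.

Without a model, any finite set of points misses some inverse regression curves. However, both of Bura's simulated responses contain an additive normal error, and such an error smooths the curves whatever the link. Roughly, an oscillation of frequency $\xi$ near $y$ contributes at most $g(y)e^{-\sigma^2\xi^2}$ to an eigenvalue, and it is invisible when this is below $1/n$. This suggests a question. *Does inverse regression have a critical sampling rate, above which a smoother keeps every detectable dimension and below which it cannot?*

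We show that it does, for normal predictors and responses with exponential or stretched exponential tails. The rate is $\{\log_+(ng(y))\}^{1/2}/(\pi\sigma)$, so the critical number of non-random points is asymptotically

$$\frac1{\pi\sigma}\int\{\log_+(ng(y))\}^{1/2}\,dy. \tag{1}$$

Dense regions do deserve more points, but only by the square root of a logarithm. Allocating points in proportion to the data costs a power of $n$.

Section 2 gives the setting and reviews earlier work. Section 3 introduces the smoothers, and Section 4 contains the main results. Section 5 applies them to familiar schemes, and Section 6 discusses their limits. Longer proofs are in the Appendix.

## 2. Background: Inverse Regression and the Test for Dimension

Let $\mathcal Q$ be the class of laws under which

$$\mathbf X\sim N_p(0,\mathbf I),\qquad Y=F+\sigma\varepsilon,$$

where $F$ has a given density $f$, and $\varepsilon\sim N(0,1)$ is independent of $(\mathbf X,F)$. The joint law of $(\mathbf X,F)$ is otherwise free. Thus $F$ may be any function of $\mathbf X$ and of further noise. We fix $f$, $\sigma>0$, $0\le k<p$ and a level $\alpha\in(0,1)$, and assume throughout:

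**(T)** For some $c_0>0$ and $0<\beta\le1$, $\log f(y)\sim-c_0|y|^\beta$ as $|y|\to\infty$, and $\log f$ is Lipschitz outside a bounded interval.

The Laplace and logistic densities satisfy (T). Products of two normal variables, as in the link of Bura's second model with normal predictors, have tails with $\beta=1$. Splitting the convolution at distance $|y|/2$ from $y$ shows that $g\asymp f$ at infinity and that $|(\log g)'|\le B$ for a constant $B$. Put

$$L=\log n,\qquad R=(L/c_0)^{1/\beta},\qquad N=\frac{R\sqrt L}{\pi\sigma},\qquad q^*=N\int_{-1}^1(1-|x|^\beta)^{1/2}dx .$$

Then $g(Rx)=n^{-|x|^\beta+o(1)}$ uniformly on compact sets, and the same holds for $f$ on compact sets not containing zero. Hence $q^*$ is asymptotic to (1). For $\beta=1$ it equals $4(\log n)^{3/2}/(3\pi c_0\sigma)$.

A linear smoother is a $q\times n$ matrix $\mathbf W$, $q>k$, that depends on $Y_1,\dots,Y_n$ and possibly on independent randomization. Let $\mathbf P$ project onto its row space, and let $\mathbf X_n$ be the $n\times p$ matrix of predictors. Define $\Lambda_k$ as the sum of the $p-k$ smallest eigenvalues of $\mathbf X_n^T\mathbf P\mathbf X_n$. This is statistic (10) of Bura (2003), with the known standardization of $\mathbf X$ in place of the estimated centering and scaling. The test rejects when $\Lambda_k$ exceeds the upper $\alpha$ quantile of $\chi^2_\nu$, $\nu=(p-k)(q-k)$. The following fact is standard.

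**Lemma 1.** *If the structural dimension is at most $k$, then $\Lambda_k$ is stochastically at most $\chi^2_\nu$.*

**Proof.** After a rotation, the last $p-k$ predictors are independent of the first $k$ and of $Y$. In the range of $\mathbf P$, choose a subspace of dimension $\min(k,\operatorname{rank}\mathbf P)$ that contains the first $k$ columns of $\mathbf P\mathbf X_n$, without using the other columns. Let $\mathbf A$ project onto its orthogonal complement in that range. Since $\Lambda_k$ is the squared Frobenius distance from $\mathbf P\mathbf X_n$ to the matrices of rank at most $k$,

$$\Lambda_k\le\sum_{l>k}\mathbf x_l^T\mathbf A\mathbf x_l, \tag{2}$$

where $\mathbf x_l$ is the $l$th column of $\mathbf X_n$. The right side is conditionally chi-square with at most $\nu$ degrees of freedom. ∎

We judge a smoother by its minimal power,

$$\mathrm{Pow}_n(\lambda)=\inf\{Q^n(\text{reject}):Q\in\mathcal Q,\ \lambda_{k+1}(Q)\ge\lambda\}.$$

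The smoother is *non-random* if $\mathbf W=(w_j(Y_i))$ for functions $w_1,\dots,w_q\in L_2(g)$, which may depend on $n$. Let $\|\cdot\|$ be the norm of $L_2(g)$, let $\Pi$ project onto the span of the $w_j$, and put $m_v(Y)=\mathrm E(v^T\mathbf X|Y)$. Then $v^T\mathbf Mv=\|m_v\|^2$. The part of $\mathbf M$ retained by the smoother is the matrix $\mathbf M_w$ with $v^T\mathbf M_wv=\|\Pi m_v\|^2$.

Earlier work on the choice of smoother mostly concerns estimation under regularity conditions on the curves. Hsing and Carroll (1992) and Zhu and Ng (1995) treated slices, Zhu and Fang (1996) kernels, and Fung, He, Liu and Shi (2002) splines. Lin, Li, Huang and Liu (2021) proved minimax rates for slicing under a stability condition on the curves. Huang, Tian and Lin (2023) showed that the last non-zero eigenvalue is exponentially small in the dimension for Gaussian process links with additive noise, which makes small eigenvalues worth studying. We know of no earlier result that determines where the points should go.

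Several tools are borrowed. Necessary sampling densities obtained by counting dimensions go back to Landau (1967); see Gröchenig and Klotz (2017) for variable bandwidth. Sampling on a warped scale is due to Clark, Palmer and Lawrence (1985), and Gaussian damping of a reproducing kernel is studied by Qian (2003). The frequency cutoff of order $\sqrt{\log n}$ is familiar for normal mixtures (Kim (2014)).

## 3. Smoothers with a Prescribed Allocation

Let $a>0$, and let $\rho$ be continuous and positive on $[-a,a]$. Extend $\rho$ continuously by constants outside this interval. Define

$$\Psi(y)=\frac{\sqrt L}{\pi\sigma}\int_0^y\rho(t/R)\,dt,\qquad w_j(y)=K(\Psi(y)-j),\quad j\in\mathcal J, \tag{3}$$

where $\mathcal J=\{j\in\mathbb Z:|\Psi^{-1}(j)|\le aR\}$. This is a kernel smoother evaluated at the points $\Psi^{-1}(j)$. Their number is $q=N\int_{-a}^a\rho+O(1)$, and $\rho$ describes their allocation.

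The kernel $K$ is bounded and compactly supported, and $\hat K(s)=\int K(z)e^{-isz}dz$ has no zero in $[-\pi,\pi]$. Then $\Gamma(s)=\sum_l|\hat K(s+2\pi l)|^2$ is a positive trigonometric polynomial. For $0<\omega\le\pi$, put

$$e(\omega)=\min_{|s|\le\omega}\frac{|\hat K(s)|^2}{\Gamma(s)}>0,\qquad \gamma(\omega)=\min\Big\{a^\beta,\ \min_{|x|\le a}\big[|x|^\beta+(\omega\rho(x)/\pi)^2\big]\Big\}.$$

## 4. The Number and Allocation of Points

### 4.1. Enough points

**Theorem 1.** *Consider the smoother (3), and let $\epsilon>0$.*

(a) *Let $\omega<\pi$. For all large $n$, every law in $\mathcal Q$, and every unit vector $v$ with $\|m_v\|^2\ge n^{-\gamma(\omega)+\epsilon}$,*

$$\|\Pi m_v\|^2\ge(e(\omega)-\epsilon)\|m_v\|^2 .$$

(b) *If $\ell_n\ge n^{-\gamma(\pi)+\epsilon}$ and $n\ell_n/q\to\infty$, then $\mathrm{Pow}_n(\ell_n)\to1$.*

No smoothness of the link is used.

### 4.2. Too few points

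The converse counts the linearly independent weights on an interval, and so applies to smoothers of any form.

**Theorem 2.** *Let $J\subset(-1,1)$ be a closed interval, and let $I_n$ be intervals such that the endpoints of $I_n/R$ converge to those of $J$. Let $0<\gamma\le1$, and let $\mathcal V_n$ be non-random subspaces of $L_2(I_n,g)$ with*

$$\limsup\frac{\dim\mathcal V_n}{N}<\int_J(\gamma-|x|^\beta)_+^{1/2}dx. \tag{4}$$

*Then there are $\delta>0$ and laws $Q_n\in\mathcal Q$, with $\lambda_{k+1}(Q_n)\ge n^{-\gamma+\delta}$ for large $n$, that have the following properties.*

(a) *For every non-random smoother whose weights restricted to $I_n$ lie in $\mathcal V_n$, the $(k+1)$th eigenvalue of $\mathbf M_w$ tends to zero faster than any power of $1/n$.*

(b) *Suppose that, for some $\eta>0$,*

$$\operatorname*{ess\,sup}_{I_n}w^2\le n^{1-\eta}\int_{I_n}w^2g\qquad\text{for all }w\in\mathcal V_n. \tag{5}$$

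*Consider any smoother whose rows, with probability tending to one, agree at the observations in $I_n$ with members of $\mathcal V_n$. Its rejection probability under $Q_n$ is at most $\alpha+o(1)$.*

Condition (5) prevents single observations from dominating a weight, as does condition (8) of Bura (2003).

### 4.3. The critical design

**Corollary 1.**

(i) *For the smoother (3) with $\gamma(\pi)<1$, and for all small $\epsilon>0$,*

$$\mathrm{Pow}_n(n^{-\gamma(\pi)+\epsilon})\to1,\qquad\limsup\mathrm{Pow}_n(n^{-\gamma(\pi)-\epsilon})\le\alpha .$$

(ii) *For every $\epsilon>0$ there is a smoother (3), with $q\le(1+\epsilon)q^*$ for large $n$, such that $\mathrm{Pow}_n(\ell_n)\to1$ whenever $n\ell_n/q^*\to\infty$.*

(iii) *Let a non-random smoother have $q\le\kappa q^*$ with $\kappa<1$, and let $\kappa^{2\beta/(2+\beta)}<\gamma\le1$. Then it loses an eigenvalue of size at least $n^{-\gamma}$, in the sense of Theorem 2(a). If its restrictions to $[-xR,xR]$ satisfy (5) for each $x<1$, then also $\limsup\mathrm{Pow}_n(n^{-\gamma})\le\alpha$.*

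**Proof.** (i) The first limit is Theorem 1(b). For $\gamma(\pi)<\gamma\le1$ there is a closed interval $J\subset(-1,1)$ on which $\rho(x)1\{|x|\le a\}<(\gamma-|x|^\beta)^{1/2}$. Take $I_n$ to be a union of cells $\Psi^{-1}[j,j+1]$, and let $\mathcal V_n$ be spanned by the restricted weights. Then (4) holds.

On each cell, viewed as functions of $\Psi(y)-j$, the weights lie in one fixed finite-dimensional space of bounded functions. The density of $\Psi(Y)$ there is at least $n^{-\max_J|x|^\beta-o(1)}$. This gives (5), and Theorem 2(b) applies.

(ii) Take $a=1+\epsilon'$ and $\rho(x)=(1-|x|^\beta)_+^{1/2}+\epsilon'$ with $\epsilon'$ small. Then $\gamma(\pi)>1$.

(iii) We have $N\int(\gamma-|x|^\beta)_+^{1/2}dx=\gamma^{1/2+1/\beta}q^*$. Apply Theorem 2 with $J$ close to $[-1,1]$. ∎

For local weights the critical allocation is unique. Suppose that $q\sim q^*$, and that each $w_j$ vanishes beyond a distance $o(R)$ from its evaluation point $t_j$. Suppose also that no eigenvalue of size $n^{-1+\delta}$, $\delta>0$, is lost along any subsequence. By Theorem 2(a) with $\gamma=1$, every interval must receive at least its share of the points. Hence the empirical distribution of the $t_j/R$ converges to the density proportional to $(1-|x|^\beta)_+^{1/2}$.

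No other procedure can improve on (ii) by more than a power of $\log n$.

**Theorem 3.** *If $n\ell_n/\sqrt{q^*}\to0$, then every level $\alpha$ test, over $\mathcal Q$, of structural dimension at most $k$ has minimal power at most $\alpha+o(1)$ against $\lambda_{k+1}\ge\ell_n$.*

## 5. Application: Slices, Splines and Points Drawn from the Sample

The tricube kernel on $[-1,1]$ is allowed in (3). It is a non-degenerate mixture of uniform densities on $[-t,t]$, $t\le1$, so its Fourier transform is positive on $[-\pi,\pi]$.

B-splines of order $r$ are allowed too, with

$$|\hat K(s)|^2/\Gamma(s)=\Big\{\sum_l\Big(\frac{s}{s+2\pi l}\Big)^{2r}\Big\}^{-1}.$$

Order one is slicing, for which $e(\omega)\ge4/\pi^2$. As $r\to\infty$, $e(\omega)\to1$ for each $\omega<\pi$. The design in Corollary 1(ii) has $\gamma(\omega)>1$ for some $\omega<\pi$. With that design, slices retain at least 40% of every eigenvalue above $1/n$, and splines of high order retain as nearly all of it as we wish.

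The usual allocations behave quite differently.

**Theorem 4.** *Suppose that the rows of $\mathbf W$ are indicators of $q$ slices with equal counts, up to rounding. Alternatively, suppose that they vanish beyond a bounded distance from $q$ points drawn at random from the sample. Let $\epsilon>0$.*

(a) *If $q\le n^\theta$ with $\theta<1$, then $\limsup\mathrm{Pow}_n(n^{-\theta-\epsilon})\le\alpha$.*

(b) *For every sequence $k<q\le n$, $\limsup\mathrm{Pow}_n(n^{-2/3-\epsilon})\le\alpha$.*

Bura's simulations use LOWESS windows with a fixed span below one. The window around $t$ then has radius at most $|t|+O_P(1)$. With $q=n^{o(1)}$ randomly drawn points, all windows therefore lie within $o_P(R)$ of the origin. Theorem 2(b) with $\mathcal V_n=\{0\}$ shows that, with these weights, $\limsup\mathrm{Pow}_n(n^{-\epsilon})\le\alpha$ for every $\epsilon>0$.

## 6. Discussion

In this model, the choice between slicing and smoothing affects at most a constant factor in the retained eigenvalues, while allocation affects the exponent of $n$. Proportional schemes crowd the center, where the normal error has already removed the fine detail, and leave the tails unexamined.

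The results have limits.

- The standardization of $\mathbf X$ is taken as known, and the critical design uses $\sigma$, $c_0$ and $\beta$. Bounds on $\sigma$ and $c_0$ suffice at the cost of a constant factor in $q$.
- Tails lighter than exponential are not covered.
- The count $q^*$ is shown to be necessary only for non-random weights.
- A factor $\sqrt{q^*}$ remains between Corollary 1(ii) and Theorem 3.
- The asymptotics are logarithmic, and no numerical study is offered.

## Appendix

By rescaling $Y$, take $\sigma=1$. Write $\phi$ for the standard normal density and $\|\cdot\|_2$ for the Lebesgue norm. Constants and $o(1)$ terms are uniform over $\mathcal Q$ and over unit vectors $v$.

**Proof of Theorem 1(a).** Put $s(y)=\Psi'(y)$ and $z=\Psi(y)$, and let $\tilde g(z)=g(y)/s(y)$ be the density of $\Psi(Y)$. Multiplication by $\tilde g^{1/2}$ is an isometry from $L_2(g)$ to $L_2(dz)$. Let $\psi(z)=m_v(y)\tilde g(z)^{1/2}$.

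*Step 1: $\psi$ is nearly band-limited.* Fix $\omega_0<\omega$ and a Schwartz function $h$ with even transform $0\le\hat h\le1$, where $\hat h=1$ on $[-\omega_0,\omega_0]$ and $\hat h=0$ outside $[-\omega,\omega]$. For fixed $\tau>0$, put

$$k_y(t)=s(y)\,h(s(y)t)\,e^{-t^2/2\tau^2}.$$

Its Fourier transform is $\hat h(\cdot/s(y))$ convolved with the $N(0,\tau^{-2})$ density $\phi_\tau$. For real $\xi$ and $b$, therefore,

$$|1-\hat k_y(\xi+ib)|\le e^{\tau^2b^2/2}\int_{|\zeta|>\omega_0s(y)}\phi_\tau(\xi-\zeta)\,d\zeta .$$

Invert $(1-\hat k_y(\xi))e^{-\xi^2/2}$ along the lines $b=\pm(B+1)$. The resulting integral is a multiple of the probability that an $N(0,1+\tau^{-2})$ variable exceeds $\omega_0s(y)$ in absolute value. Hence

$$|(\phi-k_y*\phi)(t)|\le C\,e^{-(B+1)|t|}\exp\Big\{-\frac{\omega_0^2s(y)^2}{2(1+\tau^{-2})}\Big\}. \tag{6}$$

Let $G(y)=m_v(y)g(y)=\mathrm E\{v^T\mathbf X\,\phi(y-F)\}$ and $r(y)=G(y)-(k_y*G)(y)$. Since $\log g$ is $B$-Lipschitz,

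$$\mathrm Ee^{-(B+1)|y-F|}\le C\,\mathrm Ee^{-(B+1)|y-Y|}\le Cg(y).$$

All moments of $v^T\mathbf X$ are finite. Thus (6) and Hölder's inequality give, for any fixed small $\eta>0$,

$$\frac{r(y)^2}{g(y)}\le C\,g(y)^{1-\eta}\exp\Big\{-\frac{\omega_0^2s(y)^2}{1+\tau^{-2}}\Big\}.$$

At $y=Rx$ we have $\omega_0^2s(y)^2=L(\omega_0\rho(x)/\pi)^2$ and $g(y)\le Cn^{-(1-\eta)|x|^\beta}$. Moreover,

$$|x|^\beta+(\omega_0\rho(x)/\pi)^2\ge\max\{\gamma(\omega_0),|x|^\beta\}\qquad\text{for all }x.$$

Choosing $\omega_0$ near $\omega$, $\tau$ large and $\eta$ small, we obtain $\int r^2/g\le n^{-\gamma(\omega)+\epsilon/3}$ for large $n$.

Divide the identity $G=k_y*G+r$ by $\{g(y)s(y)\}^{1/2}$. This gives $\psi=H_n\psi+\tilde r$, where $\|\tilde r\|_2^2=\int r^2/g$ and $H_n$ has kernel

$$H_n(z,z')=h\big(s(y)(y-y')\big)\,e^{-(y-y')^2/2\tau^2}\Big\{\frac{g(y')s(y)}{g(y)s(y')}\Big\}^{1/2}.$$

The Gaussian factor absorbs the ratio $g(y')/g(y)$, and $s\asymp\sqrt L$. So $|H_n(z,z')|\le C(1+|z-z'|)^{-2}$.

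If $|z-z'|$ is bounded, then $|y-y'|=O(L^{-1/2})$, and $H_n(z,z')-h(z-z')\to0$ uniformly. By Schur's test, $H_n$ converges in operator norm to convolution with $h$. Therefore

$$\|\psi-h*\psi\|_2\le o(1)\|\psi\|_2+n^{-\gamma(\omega)/2+\epsilon/6}. \tag{7}$$

*Step 2: approximation by shifts of $K$.* Since $\Gamma$ is positive and bounded, the shifts $K(\cdot-j)$, $j\in\mathbb Z$, form a Riesz sequence. Let $\Pi_0$ project onto their closed span. If $\hat\chi$ vanishes outside $[-\pi,\pi]$, then

$$\|\Pi_0\chi\|_2^2=\frac1{2\pi}\int|\hat\chi|^2|\hat K|^2/\Gamma$$

(de Boor, DeVore and Ron (1994)). Applying this to $\chi=h*\psi$ gives

$$\|\psi-\Pi_0\psi\|_2\le\{1-e(\omega)\}^{1/2}\|\psi\|_2+\|\psi-h*\psi\|_2. \tag{8}$$

Write $\Pi_0\psi=\sum_jc_jK(\cdot-j)$. The sequence $(c_j)$ is the convolution of the inner products $\langle\psi,K(\cdot-j)\rangle$ with the Fourier coefficients of $1/\Gamma$, which are absolutely summable.

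Split $\psi$ at $|y|=aR-1$. By Hölder's inequality, the outer part has squared norm at most

$$\mathrm E\{(v^T\mathbf X)^2;\,|Y|>aR-1\}\le n^{-a^\beta+o(1)}.$$

The inner part is supported at a distance of order $\sqrt L$, on the $z$ scale, from the integers outside $\mathcal J$. Hence

$$\sum_{j\notin\mathcal J}c_j^2\le o(1)\|\psi\|_2^2+n^{-a^\beta+o(1)}.$$

Take $w=\sum_{j\in\mathcal J}c_j\tilde g(j)^{-1/2}w_j$. The ratio $\tilde g(z)/\tilde g(j)$ tends to one uniformly on the support of $K(\cdot-j)$. So the image of $w$ under the isometry is within $o(1)\|\psi\|_2+n^{-a^\beta/2+o(1)}$ of $\Pi_0\psi$. With (7) and (8), for large $n$,

$$\|m_v-\Pi m_v\|\le\|m_v-w\|\le\big[\{1-e(\omega)\}^{1/2}+o(1)\big]\|m_v\|+n^{-\gamma(\omega)/2+\epsilon/4}.$$

The last term is at most $n^{-\epsilon/4}\|m_v\|$, and Pythagoras' theorem completes the proof. ∎

**Proof of Theorem 1(b).** Choose $\omega<\pi$ with $\gamma(\omega)>\gamma(\pi)-\epsilon/2$. Let $\lambda_{k+1}\ge\ell_n$, and let $E$ be spanned by the first $k+1$ eigenvectors of $\mathbf M$. By (a), there is $c>0$ with $\|\Pi m_v\|^2\ge c\ell_n$ for all unit $v\in E$.

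Let the vector $\mathbf e(y)$ list an orthonormal basis of $\{\Pi m_v:v\in E\}$. Then $\mathbf B=\mathrm E\{\mathbf e(Y)\mathbf X^T\}$ has $(k+1)$th singular value at least $(c\ell_n)^{1/2}$.

For each predictor,

$$\mathrm E(e^{X_l^2/4}|Y=y)=\mathrm E\{e^{X_l^2/4}\phi(y-F)\}/g(y)\le1/g(y).$$

By Jensen's inequality, $\mathrm E(|\mathbf X|^2|Y=y)\le CL$ on the support of the weights. The sample version $\hat{\mathbf B}$ therefore satisfies $\mathrm E\|\hat{\mathbf B}-\mathbf B\|_F^2\le CL/n=o(\ell_n)$, because $q/L\to\infty$.

The average $T$ of the $|\mathbf e(Y_i)|^2$ has mean $k+1$. Projecting onto the components of $\mathbf e$ alone shows that $\mathbf X_n^T\mathbf P\mathbf X_n-n\hat{\mathbf B}^T\hat{\mathbf B}/T$ is positive semidefinite. Hence $\Lambda_k\ge cn\ell_n/(4T)$ with probability tending to one. The critical value is $O(q)=o(n\ell_n)$. ∎

**A family of alternatives.** For bounded $u$, put $\bar u(y)=\mathrm E\{u(F)|Y=y\}$, so that $\bar ug=\phi*(uf)$. The map $u\mapsto\bar u$ is one-to-one. Fix bounded $u_1,\dots,u_k$ that are linearly independent in $L_2(f)$, with $\int u_lf=0$ and $\sum_l\sup|u_l|\le1/2$. Suppose that

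$$\sup|u|\le\tfrac12,\qquad\int uf=0,\qquad\int\bar u\,\bar u_l\,g=0\quad(l\le k). \tag{9}$$

Let $Q_u$ be the law under which $(\mathbf X,F)$ has density

$$\Big\{1+\sum_{l\le k}u_l(t)\operatorname{sgn}x_l+u(t)\operatorname{sgn}x_{k+1}\Big\}f(t)\prod_{l\le p}\phi(x_l).$$

Then $Q_u\in\mathcal Q$, and $Q_0$ has structural dimension at most $k$. Under $Q_u$,

$$\mathrm E(\mathbf X|Y)=(2/\pi)^{1/2}(\bar u_1,\dots,\bar u_k,\bar u,0,\dots,0)^T.$$

By (9), $\lambda_{k+1}(Q_u)=(2/\pi)\|\bar u\|^2$ whenever $\|\bar u\|$ is below a fixed constant.

For $(\mathbf X,Y)$, the likelihood ratio of $Q_u$ to $Q_0$ is $1+b_u\operatorname{sgn}X_{k+1}$, where

$$b_u=\frac{\bar u(Y)}{1+\sum_{l\le k}\bar u_l(Y)\operatorname{sgn}X_l},\qquad \mathrm E(b_u|Y)=\bar u(Y).$$

The two laws can be coupled. Draw an observation from $Q_0$ and call its $(k+1)$th predictor $Z$. With probability $|b_u|$, replace $Z$ by $|Z|\operatorname{sgn}b_u$. The result has law $Q_u$. The change $D=X_{k+1}-Z$ satisfies

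$$\mathrm E(D|Y)=(2/\pi)^{1/2}\bar u(Y),\qquad\mathrm E(D^2|Y)=2|\bar u(Y)|,\qquad\mathrm P(D\ne0|Y)\le|\bar u(Y)|. \tag{10}$$

**Lemma 2.** *Let $J$ and $\gamma$ be as in Theorem 2, and let $\theta>0$ be less than the integral in (4). Then there are $\delta>0$ and a compact set $J'$ in the interior of $J$ with the following property. For large $n$ there is a space $\mathcal U_n$ of bounded functions supported in $RJ'$, of dimension at least $\theta N$, on which*

$$\|\bar u\|^2\ge n^{-\gamma+4\delta}\sup|u|^2 .$$

**Proof.** Choose $\delta$ with $\int_J(\gamma-6\delta-|x|^\beta)_+^{1/2}dx>\theta$. A fine lower Riemann sum provides finitely many disjoint closed intervals $J_i^+$ in the interior of $J\setminus\{0\}$, closed intervals $J_i$ in their interiors, and numbers $\xi_i>0$, such that:

- $\sum_i\xi_i|J_i|>\theta$;
- $\xi_i^2+|x|^\beta\le\gamma-6\delta$ on $J_i^+$;
- $|x|^\beta$ varies by at most $\delta$ on $J_i^+$.

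Let $\mathcal U_n$ consist of the functions $u=\sum_i\zeta_i/f$. Here $\zeta_i$ is a sine polynomial on $RJ_i$, zero at the endpoints and outside, with frequencies at most $\xi_i\sqrt L$. The dimension is $N\sum_i\xi_i|J_i|+O(1)$.

We have $\|\zeta_i'\|_2\le\xi_i\sqrt L\,\|\zeta_i\|_2$. Jensen's inequality, applied to the density proportional to $|\hat\zeta_i|^2$, and the bound $\sup\zeta_i^2\le\|\zeta_i\|_2\|\zeta_i'\|_2$ give

$$\|\phi*\zeta_i\|_2^2\ge n^{-\xi_i^2}\|\zeta_i\|_2^2\ge n^{-\xi_i^2-o(1)}\sup\zeta_i^2 .$$

Suppose that $\sup|u|=1$ is attained on $RJ_i$, and put $x_i=\max_{J_i^+}|x|$. Then $\sup|\zeta_i|\ge n^{-x_i^\beta-o(1)}$, and $g\le n^{-x_i^\beta+\delta+o(1)}$ on $RJ_i^+$.

Each $\zeta_j$ has $L_1$ norm at most one. So the $L_2$ norm of $\phi*\zeta_j$ outside $RJ_j^+$ is $O(e^{-cR^2})$ for some $c>0$. This is smaller than any power of $1/n$, because $\beta\le1$. Consequently

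$$\|\bar u\|^2\ge\int_{RJ_i^+}\frac{(\phi*\sum_j\zeta_j)^2}{g}\ge n^{-\xi_i^2-x_i^\beta-\delta-o(1)}\ge n^{-\gamma+5\delta-o(1)}.\qquad∎$$

**Proof of Theorem 2.** Apply Lemma 2 with $\theta$ strictly between the two sides of (4). For large $n$, $\dim\mathcal U_n>\dim\mathcal V_n+k+1$. So there is $u\in\mathcal U_n$ with $\sup|u|=n^{-\delta}$ that satisfies (9) and

$$\int_{I_n}w\,\bar u\,g=0\qquad\text{for all }w\in\mathcal V_n. \tag{11}$$

Take $Q_n=Q_u$. Then $\lambda_{k+1}\ge(2/\pi)n^{-\gamma+2\delta}\ge n^{-\gamma+\delta}$. The support of $u$ is at a distance of order $R$ from the complement of $I_n$, so

$$\int_{I_n^c}\bar u^2g\le\int_{I_n^c}|\bar u|g=O(e^{-cR^2}). \tag{12}$$

(a) Only the first $k+1$ rows and columns of $\mathbf M_w$ can be non-zero. Its $(k+1)$th eigenvalue is therefore at most the diagonal entry $(2/\pi)\|\Pi\bar u\|^2$. By (11), $\Pi(\bar u1_{I_n})=0$, and (12) gives the claim.

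(b) Couple each observation as above, and let $\mathbf D=(D_1,\dots,D_n)^T$. By (10) and (12), with probability tending to one, $D_i=0$ whenever $Y_i\notin I_n$.

Let $\mathbf e$ list an orthonormal basis of $\mathcal V_n$, extended by zero outside $I_n$. By (5), $|\mathbf e|^2\le n^{1-\eta}$. The sample Gram matrix of $\mathbf e$ thus has expected squared Frobenius distance at most $n^{-\eta}\dim\mathcal V_n\to0$ from the identity. Dropping the observations outside $I_n$ only decreases the norm of a row. Hence, with probability tending to one,

$$|\mathbf P\mathbf D|^2\le\frac2n\Big|\sum_i\mathbf e(Y_i)D_i\Big|^2 .$$

The summands have mean zero by (10) and (11). The right side therefore has expectation at most $4n^{-\delta}\dim\mathcal V_n\to0$.

Being a distance, $\Lambda_k^{1/2}$ differs by at most $|\mathbf P\mathbf D|$ from its value for the sample from $Q_0$. Lemma 1 applies to that sample. The density of $(\chi^2_\nu)^{1/2}$ is bounded uniformly in $\nu$, and the result follows. ∎

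**Proof of Theorem 3.** Take $\mathcal U_n$ from Lemma 2 with $\gamma=1$ and $J=[-1/2,1/2]$, and impose the linear constraints in (9). The resulting space has dimension $r\ge cq^*$ for some $c>0$.

Give it the inner product $\langle u,u'\rangle=\mathrm E_{Q_0}(b_ub_{u'})$. Then $\|\bar u\|^2\le\langle u,u\rangle\le2\|\bar u\|^2$. Draw $u$ uniformly from the sphere $\langle u,u\rangle=\pi\ell_n$. Lemma 2 shows that $\sup|u|\to0$, and so $\lambda_{k+1}(Q_u)\ge\ell_n$.

Following Ingster (1993), we bound the second moment of the averaged likelihood ratio. For independent draws $u$ and $u'$, it equals

$$\mathrm E(1+\langle u,u'\rangle)^n\le\mathrm Ee^{n\langle u,u'\rangle}\le\exp\{(\pi n\ell_n)^2/2r\}\to1 .$$

The mixture of the $Q_u^n$ is thus within $o(1)$ of $Q_0^n$ in total variation. ∎

**Proof of Theorem 4.** (a) We may assume that $\gamma=\theta+\epsilon\le1$. Take a closed interval $J\subset(\theta^{1/\beta},\gamma^{1/\beta})$ of positive length, and put $I_n=RJ$. For any $x_0$ between $\theta^{1/\beta}$ and $\min J$, we have $\mathrm P(Y>Rx_0)=o(n^{-\theta})$.

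With probability tending to one, then, no sampled point exceeds $Rx_0$ in the second scheme. In the first scheme, all observations above $Rx_0$ fall in the top slice, by Markov's inequality. In both cases the rows are constant on $I_n$. Theorem 2(b) applies with $\mathcal V_n$ the constant functions.

(b) By (a), it suffices to consider $q>n^{2/3}$. Take $u=t_nu_0$, with $u_0\ne0$ fixed and satisfying (9), and choose $t_n$ so that $\lambda_{k+1}=n^{-2/3-\epsilon}$. Then $nt_n^2=o(\sqrt q)$.

Use (2) and the coupling, and let $\mathbf A_0$ be $\mathbf A$ with its diagonal removed. Its operator norm is at most one, and $\|\mathbf A_0\|_F^2\le q$. Since $X_{k+1}^2=Z^2$, the coupling changes the right side of (2) by $\mathbf D^T\mathbf A_0(2\mathbf Z+\mathbf D)$, where $\mathbf Z=(Z_1,\dots,Z_n)^T$.

Condition on the responses, the first $k$ predictors and $\mathbf W$. Write $\mathbf D=\mathbf d+\tilde{\mathbf D}$, where $\mathbf d$ is the conditional mean. Then $|\mathbf d|^2\le Cnt_n^2$ and $\mathrm E\tilde D_i^2\le Ct_n$. The change equals

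$$\mathbf d^T\mathbf A_0\mathbf d+2\mathbf d^T\mathbf A_0(\mathbf Z+\tilde{\mathbf D})+\tilde{\mathbf D}^T\mathbf A_0(2\mathbf Z+\tilde{\mathbf D}).$$

The first term is $O(nt_n^2)$. The other two have mean zero, with variances $O(nt_n^2)$ and $O(qt_n)$. The change is therefore $o_P(\sqrt q)$. The density of $\chi^2_\nu$ is $O(q^{-1/2})$, so the rejection probability is at most $\alpha+o(1)$. ∎
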